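# Horizon-free rates and lower bounds for mediational effects through an irreversible mediator with stratified hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilbert et al. (2025) estimate interventional mediation effects of longitudinal modified treatment policies when the number of timepoints is fixed and nuisance regressions converge quickly. We ask what is possible when the number of timepoints is unrestricted and the mediator is an irreversible event, such as the onset of acute kidney injury. We assume no unmeasured confounding, a bounded outcome, and known, bounded cumulative treatment weights. The mediator hazard depends on the history through $S$ known, time-varying strata whose odds differ by at most a factor $\Gamma$. The hazards are unknown and may vary arbitrarily over time. The counterfactual outcome has expected total variation at most $V$ as a function of the onset time.

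When $SV\le n$, an estimator with no tuning parameters has mean absolute error of order at most $(SV/n)^{1/\max(2,\Gamma)}$ at every horizon, with an extra square root of a logarithm at $\Gamma=2$. For long horizons, $S\ge2$ and $\Gamma>1$, we prove lower bounds that match up to constants when $S$ and $V$ are fixed, and up to an arbitrarily small power of $n$ when they grow. For fixed $S$ and $V$, root-$n$ estimation uniformly over this model is therefore possible exactly when $\Gamma<2$. Without a bound on $V$, no estimator is uniformly consistent.

## 1 Introduction

Interventional direct and indirect effects replace a subject's mediator trajectory by a random draw from a counterfactual distribution (VanderWeele and Tchetgen Tchetgen, 2017). Díaz et al. (2023) developed efficient estimators of these effects, and Gilbert et al. (2025) extended them to modified treatment policies. The mediator in the latter study is acute kidney injury (AKI). Its authors limited follow-up to four days to reduce computation, and they identified growth with the number of timepoints as a topic for further work.

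For an irreversible mediator, $\tau$ timepoints allow only $\tau+1$ trajectories, so enumeration is easy. A statistical obstacle remains. Theorem 3 of Díaz et al. (2023) requires bounded inverse mediator probabilities and a product of nuisance errors of order $o_P(n^{-1/2})$ at each timepoint. On a long or fine grid, onset probabilities are small, and most combinations of time and risk group contain no onset at all.

Related methods cover continuous mediators at one timepoint (Liu et al., 2024), interventions in continuous time (Rytgaard et al., 2022), and interventions on event intensities (Martinussen et al., 2026; Deng et al., 2026). They are built on fitted regression or intensity models. For a single treatment time with $S$ covariate strata and overlap, Zeng et al. (2024) show that the minimax error is $n^{-1/2}+S/n$ up to a logarithm. Inconsistency with unknown propensities and unrestricted covariates goes back to Robins and Ritov (1997), and slow rates caused by heavy-tailed weights to Khan and Tamer (2010). We know of no published minimax analysis of the present problem that is uniform in the horizon.

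We show that, in a stratified model for the mediator hazard, root-$n$ estimation requires no rate condition on the hazards or the outcome regressions. It is enough that the treatment weights be known and bounded, that the odds ratio between a fixed number of strata be below two, and that later onset never worsen the outcome. We also show how far this extends. At long horizons the cost of $S$ strata is nearly $\sqrt{S/n}$, compared with at most $S/n$ at one timepoint. Any polynomial growth of $S$ therefore rules out the root-$n$ rate.

Our estimator postpones a drawn onset time until comparable subjects have onsets. It draws on risk-set matching (Li et al., 2001), grace periods (Cain et al., 2010), product-limit weights along a covariate path (Robins and Finkelstein, 2000), and spacings as inverse density weights (Lewbel and Schennach, 2007). The lower bounds use standard testing and moment-matching methods (Tsybakov, 2009; Wu and Yang, 2016).

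Section 2 defines the effects, and Section 3 gives the estimator and the bounds. Section 4 returns to the AKI study, and Section 5 discusses limitations. Proofs are in the supplement.

## 2 Model setup

### 2.1 Notation

We observe $3n$ independent copies of
$$X=(L_1,A_1,Z_1,M_1,\dots,L_\tau,A_\tau,Z_\tau,M_\tau,Y)\sim\mathsf P.$$
Here $A_t$ is the treatment, $L_t$ and $Z_t$ are arbitrary covariates, and $Y\in[0,1]$. The variables preceding $A_t$ and $M_t$ are denoted $H_{A,t}$ and $H_{M,t}$, with $H_{M,\tau+1}=X$.

The mediator is binary and nondecreasing. Its path is determined by the onset time $T=\min\{t:M_t=1\}$, where $T=\tau+1$ if there is no onset. For histories without earlier onset, put
$$h_t=\mathsf P(M_t=1\mid H_{M,t}),\qquad h_{\tau+1}=1,\qquad s_t=\prod_{u<t}(1-h_u).$$

### 2.2 Structural equation model and causal effects

Each variable is a function of its history and an exogenous error. We assume that the errors of the treatment and mediator nodes are mutually independent, and jointly independent of the remaining errors. The remaining errors may be dependent. This is a somewhat stronger form of exchangeability than that of Gilbert et al. (2025).

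Fix modified treatment policies $\mathsf d'$ and $\mathsf d^\star$. Let $Y'(t)$ be the outcome under $\mathsf d'$ when onset is set to time $t$, and let $\varphi(t)=\mathsf E[Y'(t)]$. Let $\lambda$ be the marginal distribution of the onset time under $\mathsf d^\star$. The parameter is
$$\theta=\theta(\mathsf d',\mathsf d^\star)=\sum_{t=1}^{\tau+1}\varphi(t)\lambda(t).$$
The direct and indirect effects are
$$DE=\theta(\mathsf d',\mathsf d^\star)-\theta(\mathsf d^\star,\mathsf d^\star),\qquad IE=\theta(\mathsf d',\mathsf d')-\theta(\mathsf d',\mathsf d^\star).$$

Let $K'$ be the product over $t$ of the density ratios of the treatment assigned by $\mathsf d'$ to the observed treatment, given $H_{A,t}$. Define $K^\star$ likewise. We assume that the assigned laws are absolutely continuous with respect to the observed ones. The weighting formulas of Gilbert et al. (2025) become
$$\varphi(t)=\mathsf E\left[\frac{1\{T=t\}}{s_th_t}K'Y\right],\qquad \lambda(t)=\mathsf E[K^\star1\{T=t\}].\tag{1}$$

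## 3 Horizon-free estimation and its limits

### 3.1 Assumptions

Let $B,\Gamma\ge1$, and let $S,V$ be positive integers.

**A1 (Treatment weights).** The functions $K'$ and $K^\star$ are known and bounded by $B$.

**A2 (Risk strata).** There are known functions $W_t=w_t(H_{M,t})\in\{1,\dots,S\}$ such that $h_t=h_t(W_t)$ for $t\le\tau$. The numbers $h_t(w)\in(0,1)$ are unknown. We set $W_{\tau+1}=1$.

**A3 (Bounded odds ratio).** For all $t\le\tau$ and all strata $w,w'$,
$$\frac{h_t(w)}{1-h_t(w)}\le\Gamma\,\frac{h_t(w')}{1-h_t(w')}.$$

**A4 (Variation in the onset time).** $\sum_{t=1}^{\tau}\mathsf E|Y'(t+1)-Y'(t)|\le V$.

Subjects may change strata at every timepoint, and strata may be arbitrarily rare. No smoothness in time or lower bound is imposed on the hazards. The covariates and the outcome may depend on the entire history. If later onset never worsens a subject's outcome, A4 holds with $V=1$.

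### 3.2 Inverse probability weighting with deferred draws

Equation (1) suggests the weight $\lambda(T)/(s_Th_T)$. On a fine grid its empirical version breaks down, because a drawn time rarely coincides with an observed onset in the relevant stratum. We carry the unused probability forward.

Split the data into three samples of size $n$: a *donor*, a *reference* and an *evaluation* sample. Let $\hat\lambda(t)$ be the donor average of $K^\star1\{T=t\}$.

Fix an evaluation subject and a time $t\le T$. Consider the reference subjects who have no onset before $t$ and who share this subject's stratum at $t$. Let $R_t$ be one plus their number, and let $D_t$ be the number of them with onset time $t$. Starting from $\hat s_1=1$ and $\hat\beta_1=\hat\lambda(1)$, compute
$$\hat s_{t+1}=\hat s_t\left(1-\frac{D_t}{R_t}\right),\qquad \hat\beta_{t+1}=\hat\lambda(t+1)+\frac{\hat\beta_t}{1+n\hat s_tD_t/R_t}.$$
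Thus $\hat\beta_t$ is a backlog of drawn probability, which is partly discharged whenever a comparable subject has an onset. The estimator is
$$\hat\theta=\frac1n\sum_{\text{evaluation sample}}\omega_T\,K'Y,\qquad \omega_t=\frac{\hat\beta_t}{\hat s_t(D_t+1)/R_t+1/n}.\tag{2}$$
It uses neither $\Gamma$ nor $V$. Given the strata and treatment weights, it takes $O\{(n+S)\tau\}$ operations.

Write $p_t=\min_wh_t(w)$. For $0<x\le1$, define
$$\psi_\Gamma(x)=\begin{cases}x^{1/2},&\Gamma<2,\\ \{x\log(e/x)\}^{1/2},&\Gamma=2,\\ x^{1/\Gamma},&\Gamma>2.\end{cases}$$

**Theorem 1 (Horizon-free upper bound).** *Assume A1–A4 and $SV\le n$. The following hold for every $\tau$.*

*(a) $\mathsf E|\hat\theta-\theta|\le C\,\psi_\Gamma(SV/n)$, where $C$ depends only on $B$ and $\Gamma$.*

*(b) If also $\prod_{t\le\tau}(1-p_t)\ge\pi_0>0$, then $\mathsf E|\hat\theta-\theta|\le C\sqrt{SV/n}$, where $C$ depends only on $B$, $\Gamma$ and $\pi_0$.*

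*Proof.* See Sections S1–S3. ∎

The same bounds hold for $IE$, and they hold for $DE$ if A4 also holds under $\mathsf d^\star$.

Part (b) also allows death before onset, under the following convention. Death is recorded in the history, fixes $K'Y$, and moves the subject permanently to a stratum with hazard zero. That stratum is excluded from A3 and from the minimum defining $p_t$. Such subjects have $T=\tau+1$, and an onset assigned after death has no effect.

### 3.3 Lower bounds

In the next two theorems, treatment is a single fair coin, $\mathsf d'$ assigns treatment, and $\mathsf d^\star$ assigns control. Hence $B=2$. The target $\vartheta$ may be any one of $\theta$, $DE$ and $IE$. Each theorem asserts that there are fixed, known stratum functions for which the bound holds. The infimum is over all estimators, and the supremum is over models satisfying A1–A4.

**Theorem 2 (The threshold at odds ratio two).** *Let $\Gamma>1$, $S\ge2$ and $V\ge1$. There are $c,C>0$, depending only on $\Gamma$, such that for $\tau\ge C\log^2(en)$,*
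$$\inf_{\hat\vartheta}\sup\mathsf E|\hat\vartheta-\vartheta|\ge c\,\psi_\Gamma(1/n).$$
*This holds even if the hazards are known and $Y'(t)$ is nondecreasing in $t$.*

*Proof.* See Section S4. ∎

The number two has a familiar source. Importance sampling between exponential laws has finite variance only if the sampling rate is less than twice the target rate. The next bound has a different source, namely the unknown hazards.

**Theorem 3 (The cost of strata and variation).** *Let $\Gamma>1$ and $\epsilon>0$. There are $c,C>0$, depending only on $\Gamma$ and $\epsilon$, such that for all $S\ge2$, $V\ge1$ and*
$$\tau\ge C\left\{\log^2(en)+V+(Vn^{1+\epsilon}/S)^{1/2}\right\},$$
*we have*
$$\inf_{\hat\vartheta}\sup\mathsf E|\hat\vartheta-\vartheta|\ge c\,\min\left\{1,\frac{SV}{n^{1+\epsilon}}\right\}^{1/\max(2,\Gamma)}.$$
*For $V=1$, the bound holds with $Y'(t)$ nondecreasing. With exponent $1/2$, it holds even among models with $\prod_{t\le\tau}(1-p_t)\ge c$.*

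*Proof.* See Section S5. ∎

The construction places each subject in a small stratum at exactly the times when that subject's outcome is sensitive to onset. The same strata are then reused for other subjects. In this way $S$ strata hide about $\sqrt{nSV}$ confounded comparisons when $\Gamma\le2$ and $SV\le n$.

For $S\ge2$, $\Gamma>1$ and $B\ge2$, the theorems have three consequences for the minimax error over unrestricted horizons.

1. For fixed $S$ and $V$, its exact order is $\psi_\Gamma(1/n)$.
2. If $SV=n^{a+o(1)}$ with $0\le a<1$, it equals $n^{-(1-a)/\max(2,\Gamma)+o(1)}$.
3. If A4 is dropped, it stays bounded away from zero, even with two strata.

## 4 Implications for the motivating application

When coded by its first occurrence, AKI is irreversible. It affected a minority of the patients during the four days analyzed by Gilbert et al. (2025), which suggests the regime of Theorem 1(b). Those authors consider ruling out beneficial indirect effects in order to guide treatment decisions. The related assumption that delaying AKI never reduces survival has a statistical use, since it gives $V=1$. Under A1–A3, with a fixed number of strata and the cumulative risk condition of part (b), the grid can then be refined from days to hours without changing the error bound.

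The treatment weights in that study were estimated. Since (2) is a nonnegative combination of products $K^\star_jK'_i$, a uniform relative error $\zeta\le1$ in these weights multiplies it by a factor between $(1-\zeta)^2$ and $(1+\zeta)^2$. We have not reanalyzed the data or assessed A1–A4 for them.

## 5 Discussion

Within this model, long follow-up is not in itself an obstacle to root-$n$ estimation. The worst-case exponent is determined by the odds ratio $\Gamma$ and the product $SV$.

The results have limits. We bound the risk and do not prove asymptotic normality or efficiency. The estimator is not doubly robust, because it relies on A2. Assumption A1 excludes policies whose cumulative weights grow without bound. The lower bounds concern sufficiently long horizons, and when $SV$ grows they leave a gap of $n^{o(1)}$.

# Supplementary Materials

## S1 Notation and basic identities

In Sections S1–S3, $C$ denotes a constant that depends only on $B$ and $\Gamma$, and also on $\pi_0$ in part (b). We write $\lambda_t=\lambda(t)$.

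Let $\mathsf P^0$ be obtained from $\mathsf P$ by setting every mediator to zero and keeping all other conditional laws. Put
$$Q_t=\mathsf E[K'Y\mid H_{M,t},T=t]\in[0,B],\qquad a_t=\mathsf E^0[Q_{t+1}\mid H_{M,t}]-Q_t.$$
On $\{T\ge t\}$, the law of $H_{M,t}$ has density $s_t$ with respect to its law under $\mathsf P^0$. Hence, for any nonnegative function $f$ of $H_{M,t}$,
$$\mathsf E[1\{T=t\}fK'Y]=\mathsf E^0[s_th_tfQ_t],\qquad \varphi(t)=\mathsf E^0Q_t.\tag{S1}$$

Given the errors of the other nodes, each treatment and mediator is drawn from a kernel that depends only on the observed history. The interventions replace these kernels. Under $\mathsf d'$ and onset time $u$, the counterfactual data, with assigned treatments recorded, therefore have density $1\{T=u\}K'/(s_uh_u)$ with respect to $\mathsf P$.

All $u\ge t$ give the same counterfactual history $H_t^\circ$ before $M_t$. Thus $\mathsf E[f(H_t^\circ)Y'(u)]=\mathsf E^0[f(H_{M,t})Q_u]$ for bounded $f$ and $u\ge t$. Taking $f=\operatorname{sign}(a_t)$ and $u=t,t+1$ gives $\mathsf E^0|a_t|\le\mathsf E|Y'(t+1)-Y'(t)|$. By A4,
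$$\sum_{t\le\tau}\mathsf E^0|a_t|\le V.\tag{S2}$$

Set $p_{\tau+1}=1$ and $\pi_t=\prod_{u<t}(1-p_u)$, so that $p_t\pi_t=\pi_t-\pi_{t+1}$. Assumption A3 and the inequality $1+\Gamma o\le(1+o)^\Gamma$ give the first three of
$$p_t\le h_t\le\Gamma p_t,\quad 1-h_t\ge(1-p_t)^\Gamma,\quad s_t\ge\pi_t^\Gamma,\quad \lambda_t\le Cp_t\pi_t,\quad \sum_{u\ge t}\lambda_u\le C\pi_t.\tag{S3}$$
The last two hold because the onset hazard under $\mathsf d^\star$ also lies in $[p_t,\Gamma p_t]$.

## S2 A binomial lemma

**Lemma.** *Let $R\ge1$ be an integer, $h\in(0,1]$, $m>0$ and $D\sim\mathrm{Bin}(R-1,h)$. Define*
$$\alpha=\frac D{D+m},\quad \gamma=\frac{Rh}{D+1+m},\quad \rho=\frac{R(1-h)}{R-D},\quad \xi=\gamma+\rho(1-\alpha)-1,$$
*and put $z=Rh/(1+m)$ and $\bar\gamma=\mathsf E\gamma$. Then:*

*(i) $\mathsf E\rho=1-h^R$ and $\mathsf E\rho^2\le2$. For $h<1$, we have $h^R\le\frac{h}{R(1-h)}$ and $\mathsf E(\rho-1)^2\le\frac{4h}{R(1-h)}$.*

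*(ii) $z/(1+z)\le\bar\gamma\le\min(1,z)$, $\ \mathsf E\gamma^2\le\min(z^2,2)$, and $-hm/R\le\mathsf E\xi\le0$.*

*(iii) $\mathsf E\xi^2\le6z+24h$. If $z>1$, then $\mathsf E\xi^2\le20/z$.*

*Proof.* Let $q=1-h$ and $N\sim\mathrm{Bin}(R,h)$. For $0\le d<R$,
$$\mathsf P(D=d)\frac{Rh}{d+1}=\mathsf P(N=d+1),\qquad \mathsf P(D=d)\frac{Rq}{R-d}=\mathsf P(N=d).\tag{S4}$$

(i) The case $h=1$ is trivial, so let $q>0$. The mean follows from (S4). For $U=R-1-D\sim\mathrm{Bin}(R-1,q)$,
$$\mathsf E\frac1{(U+1)^2}\le\mathsf E\frac2{(U+1)(U+2)}\le\frac2{R(R+1)q^2},$$
so $\mathsf E\rho^2\le2$. The bound on $h^R$ holds because $Rqh^{R-1}$ is a probability.

If $Rq<1$, then $\rho\le1$ and $\mathsf E(\rho-1)^2\le\mathsf E(1-\rho)=h^R$. Otherwise let $F=R-N$. By (S4) and $\mathsf E(F+1)^{-1}\le\{(R+1)q\}^{-1}$,
$$\mathsf E(\rho-1)^2=\frac1{Rq}\mathsf E\left[\frac{(Rq-F)^2}{F};F\ge1\right]\le\frac2{Rq}\mathsf E\frac{(Rq-F)^2}{F+1}\le\frac2{Rq}\cdot\frac{(Rq+1)h}{(R+1)q}\le\frac{4h}{Rq}.$$

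(ii) By (S4), $\bar\gamma=\mathsf E\{N/(N+m)\}\le1$ and $\mathsf E\xi=-h^Rm/(R+m)$. Jensen's inequality, applied to the definition of $\gamma$, gives $\bar\gamma\ge z/(1+z)$. Also $\gamma\le\min(z,\rho')$, where $\rho'=Rh/(D+1)$. Part (i) with $h$ and $q$ exchanged gives $\mathsf E\rho'^2\le\min(2,1+4/z)$. If $h=1$, this bound holds because $\rho'=1$.

(iii) Treating $h\le1/2$ and $h>1/2$ separately, (i) gives $\mathsf E(\rho-1)^2\le8h$. Moreover $\mathsf E\gamma^2\le z\bar\gamma\le z$ and $\mathsf E\alpha^2\le\mathsf E\alpha\le\bar\gamma\le z$. The first claim follows from $\xi=\gamma-\alpha+(\rho-1)(1-\alpha)$.

If $z>1$, then $R\ge2$ and $\mathsf E(\gamma-1)^2\le4/z+2(1-\bar\gamma)\le6/z$. Part (ii) with $R-1$ in place of $R$ gives $\mathsf E(1-\alpha)\le2/z$. Since $\rho$ increases in $D$ and $1-\alpha$ decreases,
$$\mathsf E[\rho^2(1-\alpha)^2]\le\mathsf E\rho^2\,\mathsf E(1-\alpha)\le4/z.$$
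Hence $\mathsf E\xi^2\le2(6+4)/z$. ∎

## S3 Upper bound (Theorem 1)

**Step 1: a cutoff.** Let $\eta=\psi_\Gamma(SV/n)$ in part (a), and let $\eta=\sqrt{SV/n}$ in part (b). Let $t_*$ be the largest $t\le\tau+1$ with $\pi_t\ge\eta$. Put
$$I=\int_0^1\max(v,\pi_{t_*})^{1-\Gamma}\,dv,\qquad \Delta=\frac{SI}n.$$
In part (a), $I$ is at most $C$, $\log(e/\eta)$ or $C\eta^{2-\Gamma}$, according as $\Gamma<2$, $\Gamma=2$ or $\Gamma>2$. In part (b), $I\le\pi_0^{1-\Gamma}$. In every case,
$$1/n\le\Delta\le C\eta^2/V.\tag{S5}$$
Comparison with the integral on the intervals $[\pi_{t+1},\pi_t]$ and $[0,\pi_{t_*}]$ gives
$$\frac Sn\sum_{t\le t_*}p_t\pi_t^{2-\Gamma}\le\Delta,\qquad \frac Sn\sum_{t\le t_*}p_t\pi_t^{1-\Gamma}\le\frac\Delta\eta\le C\eta,\qquad \frac{\pi_{t_*}^{-\Gamma}}n\le\frac\Delta{\eta^2}\le C.\tag{S6}$$
Times after $t_*$ contribute at most $C\eta$ to $\theta$, by (S3).

**Step 2: an auxiliary path.** Draw a path from $\mathsf P^0$, independently of the data, and run the recursions of Section 3.2 along it. Below, $\mathsf E^0$ integrates over this path only, and $\mathsf E$ integrates over everything. Let $\mathcal G_t$ be generated by the whole path, the donor sample, and the reference histories before $M_t$.

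By A2, $D_t\mid\mathcal G_t\sim\mathrm{Bin}(R_t-1,h_t)$. Define $\alpha_t,\gamma_t,\bar\gamma_t,\rho_t,\xi_t,z_t$ as in the lemma, conditionally on $\mathcal G_t$, with $m_t=R_t/(n\hat s_t)$. With $r_t=s_t/\hat s_t$,
$$r_{t+1}=r_t\rho_t,\qquad \hat\beta_{t+1}=\hat\lambda_{t+1}+(1-\alpha_t)\hat\beta_t,\qquad s_th_t\omega_t=r_t\hat\beta_t\gamma_t.\tag{S7}$$
Thus $r_t$ is a nonnegative supermartingale with $r_1=1$. Let $\sigma$ be the first $t\le t_*$ with $r_t>2$, or $t_*+1$ if there is none. Set $\chi_t=1\{t<\sigma\}$.

If the path is in stratum $w$, then $R_t-1$ is binomial with $n$ trials and success probability $\mathsf P(T\ge t,W_t=w)\ge\pi_t^\Gamma\mathsf P^0(W_t=w)$. Using $\mathsf E\{1+\mathrm{Bin}(n,p)\}^{-1}\le1/(np)$ and summing over $w$ gives
$$\mathsf E(1/R_t)\le S\pi_t^{-\Gamma}/n.\tag{S8}$$
Put $\delta_t=1/R_t+1/(ns_t)$, so that $\mathsf E\delta_t\le2S\pi_t^{-\Gamma}/n$. On $\{\chi_t=1\}$ we have $h_t/z_t\le2\delta_t\le C$, by (S6), and $m_t/R_t\le2\delta_t$. On this event the lemma gives
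$$\frac1{z_t}\le\frac{2\delta_t}{p_t},\qquad |\mathsf E(\xi_t\mid\mathcal G_t)|\le Cp_t\delta_t,\qquad \mathsf E\left(\xi_t^2+\frac{\gamma_t^2}{z_t}\,\Big|\,\mathcal G_t\right)\le C\min(z_t,z_t^{-1}).\tag{S9}$$

**Step 3: the survival weights.** We claim that
$$\mathsf E\left|\sum_{t\le t_*}(\chi_tr_t\hat\lambda_t-\lambda_t)Q_t\right|\le C\eta.\tag{S10}$$
For $t<t_*$, (S3) and (S8) give
$$\mu_t:=\mathsf E\frac{h_t}{R_t(1-h_t)}\le\frac{\Gamma S}np_t\pi_{t+1}^{-\Gamma}\le\frac{\Gamma S}n(\pi_{t+1}^{-\Gamma}-\pi_t^{-\Gamma}).$$
By part (i) of the lemma, the stopped process $r_{t\wedge\sigma}$ has increments $e_t-\chi_tr_th_t^{R_t}$. Here $e_t$ is a martingale difference with $\mathsf Ee_t^2\le16\mu_t$, and the subtracted term has mean at most $2\mu_t$. Expanding the square one step at a time, and using $2r(1-r)\le1/2$, gives
$$\mathsf E(r_{t\wedge\sigma}-1)^2\le17\sum_{u<t}\mu_u.$$
If $t\le t_*$ and $\chi_t=0$, then $r_{t\wedge\sigma}>2$, so $r_{t\wedge\sigma}\le2(r_{t\wedge\sigma}-1)^2$. It follows that
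$$\chi_tr_t-1=\sum_{u<t}e_u-\iota_t,\qquad \iota_t\ge0,\qquad \mathsf E\iota_t\le CS\pi_t^{-\Gamma}/n.$$
The sum in (S10) therefore equals
$$\sum_{t\le t_*}\chi_tr_tQ_t(\hat\lambda_t-\lambda_t)+\sum_{u<t_*}e_u\sum_{u<t\le t_*}\lambda_tQ_t-\sum_{t\le t_*}\iota_t\lambda_tQ_t.$$
Given the path and the reference sample, the first term is a centered average of $n$ bounded independent variables. Its mean absolute value is at most $C/\sqrt n$. The second term is a martingale with variance at most
$$C\sum_{u<t_*}\mu_u\pi_{u+1}^2\le\frac{CS}n\int_{\pi_{t_*}}^1v^{1-\Gamma}\,dv\le C\Delta.$$
The third term has mean absolute value at most $C\eta$, by (S6). This proves (S10).

**Step 4: the backlog.** Let $\beta_t$ be $\hat\beta_t$ computed with $\lambda$ in place of $\hat\lambda$. Write $\beta_t=y_t+\lambda_t$, where $y_1=0$ and $y_{t+1}=(1-\alpha_t)\beta_t$. The lemma gives $\mathsf E[\rho_t(1-\alpha_t)\mid\mathcal G_t]\le1-\bar\gamma_t$. Hence
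$$\mathsf E[r_{t+1}y_{t+1}]\le\mathsf E[r_ty_t]+\mathsf E[r_t\lambda_t]-\mathsf E[r_t\beta_t\bar\gamma_t].$$
Summing over $t$ and using (S7), we obtain, for an evaluation subject,
$$\mathsf E\omega_T=\sum_{t\le\tau+1}\mathsf E[r_t\beta_t\bar\gamma_t]\le1.\tag{S11}$$

We next use a quadratic drift argument, as is standard for queues. We have
$$\mathsf E[\chi_{t+1}r_{t+1}y_{t+1}^2\mid\mathcal G_t]\le\chi_tr_t(1-\bar\gamma_t)\beta_t^2.$$
Dropping subscripts and maximizing over $y$,
$$\begin{aligned}(1-\bar\gamma)(\beta^2+\lambda\beta)+\tfrac12\bar\gamma y^2-y^2&=-\tfrac12\bar\gamma y^2+(1-\bar\gamma)(3\lambda y+2\lambda^2)\\&\le\frac92\lambda^2\,\frac{1-\bar\gamma}{\bar\gamma}\le\frac{9\lambda^2}{2z}.\end{aligned}$$
Multiply by $\chi_tr_t$, take expectations and telescope. By (S3), (S6) and (S9),
$$\sum_t\mathsf E\left[\chi_tr_t\left\{\tfrac12\bar\gamma_ty_t^2+(1-\bar\gamma_t)\lambda_t\beta_t\right\}\right]\le\frac92\sum_t\mathsf E\frac{\chi_tr_t\lambda_t^2}{z_t}\le C\Delta.\tag{S12}$$

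The donor estimates satisfy $\mathsf E\hat\lambda_t\hat\lambda_u\le\lambda_t\lambda_u+1\{t=u\}B\lambda_t/n$. Also, $\hat\beta_t$ is a linear combination of the $\hat\lambda_u$ whose coefficients lie in $[0,1]$ and do not depend on the donors. Averaged over the donors, $\hat\beta_t^2$ is therefore at most $\beta_t^2+B\beta_t/n$, and $\hat\lambda_t\hat\beta_t$ is at most $\lambda_t\beta_t+B\lambda_t/n$. Combine these facts with (S11), (S12), $\beta_t^2\le2y_t^2+2\lambda_t^2$ and $\min(z_t,z_t^{-1})\le2\bar\gamma_t$. The result is
$$\sum_t\mathsf E[\chi_tr_t\hat\beta_t^2\min(z_t,z_t^{-1})]\le C\Delta,\qquad \sum_t\mathsf E[\chi_tr_t(1-\bar\gamma_t)\hat\lambda_t\hat\beta_t]\le C\Delta.\tag{S13}$$

**Step 5: a trimmed estimator.** The trimming is used only in the proof. Let $\kappa=\eta/V$ and $\check y_1=0$, and define
$$\check\beta_t=\check y_t+\hat\lambda_t,\qquad \check y_{t+1}=\min\{\kappa,(1-\alpha_t)\check\beta_t\},\qquad f_t=(1-\alpha_t)\check\beta_t-\check y_{t+1}.$$
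Then $\check\beta_t\le\hat\beta_t$. The overflow $f_t$ is at most $\hat\lambda_t$, and it vanishes unless $(1-\alpha_t)\hat\beta_t>\kappa$. Thus
$$0\le f_t\le(1-\alpha_t)\hat\lambda_t\hat\beta_t/\kappa.\tag{S14}$$

Define $\check\omega_t$ and $\check\theta$ by using $\chi_t\check\beta_t$ as the numerator in (2). Given the donor and reference samples, $\check\theta$ is an average of independent terms. By (S7), (S9), (S13) and $1/(n\hat s_th_t)\le1/z_t$, its conditional variance has expectation at most
$$\frac{B^2}n\sum_t\mathsf E[s_th_t\check\omega_t^2]\le B^2\sum_t\mathsf E[\chi_tr_t\hat\beta_t^2\gamma_t^2/z_t]\le C\Delta.$$
By (S1), its conditional mean is $\mathsf E^0\sum_{t\le t_*}\chi_tr_t\check\beta_t\gamma_tQ_t$.

Put $b_t=\chi_tr_t\check y_t$. Then $0\le b_t\le2\kappa$ and $b_1=b_{t_*+1}=0$. The definition of $\xi_t$ gives the exact identity
$$\chi_tr_t\check\beta_t\gamma_t=\chi_tr_t\hat\lambda_t+(b_t-b_{t+1})+\chi_tr_t\check\beta_t\xi_t-\ell_t,$$
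where
$$\ell_t=\chi_tr_{t+1}f_t+(\chi_t-\chi_{t+1})r_{t+1}\check y_{t+1}\ge0.$$
Multiply the identity by $Q_t$, sum over $t\le t_*$, and apply $\mathsf E^0$. We bound the four resulting terms in mean absolute value.

* The first differs from $\theta$ by at most $C\eta$, by (S10), Jensen's inequality and Step 1.

* The second equals $\mathsf E^0\sum_{t<t_*}b_{t+1}(Q_{t+1}-Q_t)$. The factor $b_{t+1}$ depends on the path only through $H_{M,t}$, so this is $\sum_{t<t_*}\mathsf E^0[b_{t+1}a_t]$. By (S2), its absolute value is at most $2\kappa V=2\eta$.

* In the third, center $\xi_t$ given $\mathcal G_t$. The martingale part has variance at most $C\Delta$, by (S9) and (S13). For the remainder, use $\check\beta_t\le\kappa+\hat\lambda_t$, whose donor mean is at most $C\pi_t$. The remainder is then at most $C\sum_{t\le t_*}\pi_tp_t\mathsf E\delta_t\le C\eta$, by (S6).

* For the fourth, (S13), (S14) and optional stopping give $\mathsf E\sum_t\ell_t\le C\Delta/\kappa+\kappa\,\mathsf Er_\sigma\le C\eta$.

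Together with (S5), these bounds give $\mathsf E|\check\theta-\theta|\le C\eta$.

**Step 6: removing the trimming.** Steps 3–5 use the outcome only through $0\le K'Y\le B$ and (S2). They therefore apply with $K'Y$ replaced by 1, which gives $\mathsf E\check\omega_T\ge1-C\eta$. Since $\check\omega_t\le\omega_t$, (S11) yields
$$\mathsf E|\hat\theta-\check\theta|\le B\,\mathsf E(\omega_T-\check\omega_T)\le C\eta.$$
This proves both parts.

**Death in part (b).** Define $Q_t=K'Y$ after death. Then (S1) and (S2) still hold. Along each auxiliary path, move the mass that $\lambda$ and $\hat\lambda$ place on times after death to $\tau+1$. This changes neither $\sum_t\lambda_tQ_t$ nor any weight that can enter (2). The moved masses at time $t$ depend on the path only through $H_{M,t}$. Given the path, they satisfy the same donor moment bounds. They also satisfy the last two inequalities of (S3), because $\pi_t\ge\pi_0$.

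At times $t\le\tau$ after death, $h_t=\lambda_t=\hat\lambda_t=\alpha_t=\gamma_t=\xi_t=0$ and $\rho_t=1$. Such times change none of the processes and contribute nothing to the error sums. At all other times the proof is unchanged. ∎

## S4 The threshold at two (Theorem 2)

Both lower bounds use the following design. Let $A_1$ be a fair coin, and let later treatments be constant. Set $Y=0$ when $A_1=0$. If $\lambda'$ is the onset law under treatment, then
$$DE=\theta,\qquad IE=\sum_t\varphi(t)\lambda'(t)-\theta.$$

Given $x\ge1$, put $k=\lceil x^2\rceil$ and $o=e^{x/k}-1$. Then $o\le2x/k$, so $ko^2\le4$. During a run-in of $k$ timepoints, controls are in stratum $S$ with onset odds $o$, and treated subjects are in stratum 1 with odds $\Gamma o$. For $t\le k+1$, controls have no onset before $t$ with probability $\pi_t=e^{-x(t-1)/k}$. Since $\log(1+\Gamma o)\ge\Gamma\log(1+o)-\Gamma^2o^2/2$, the corresponding probability under treatment is at most
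$$c_\Gamma\pi_t^\Gamma,\qquad c_\Gamma=e^{2\Gamma^2}.\tag{S15}$$
Unused strata receive the hazard of stratum $S$. Any timepoints left over at the end have common hazard $1/(2\tau)$.

For Theorem 2, let $U$ be an independent uniform error. Compare the models
$$Y'(t)=1\{U\le1/2\}\qquad\text{and}\qquad Y'(t)=1\{U\le1/2+f(t)/4\},$$
where $f$ is nondecreasing with values in $[0,1]$. Both satisfy A1–A4 with $V=1$. The Kullback–Leibler divergence between the sample laws is at most $\mathcal K=n\sum_t\lambda'(t)f(t)^2$. Each target differs between the models by at least
$$d=\tfrac14\sum_t\{\lambda(t)-\lambda'(t)\}f(t).$$
The two-point bound (Tsybakov, 2009, Theorem 2.2) gives minimax mean absolute error at least $de^{-\mathcal K}/8$. Let $x_0$ be a sufficiently large constant depending on $\Gamma$. In each case below, (S15) gives $\mathcal K\le C$.

* If $\Gamma<2$, take $x=x_0$ and $f(t)=n^{-1/2}1\{t>k\}$. Then $d\ge cn^{-1/2}$.

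* If $\Gamma>2$, take $x=x_0+(\log n)/\Gamma$ and $f(t)=1\{t>k\}$. Then $d\ge e^{-x}/8\ge cn^{-1/\Gamma}$.

* If $\Gamma=2$, take $x=x_0+(\log n)/2$, $\zeta=e^{-x}/\sqrt x$ and $f(t)=\zeta/\pi_{t\wedge(k+1)}$. The control hazard $p=1-e^{-x/k}$ satisfies $x/2\le kp\le x$. By (S15),
$$\sum_t\lambda'(t)f(t)^2\le C\zeta^2(kp+1)\le C/n,\qquad \sum_t\lambda'(t)f(t)\le C\zeta,\qquad \sum_t\lambda(t)f(t)\ge\zeta x/2.$$
Hence $d\ge c\zeta x\ge c'\sqrt{\log(en)/n}$.

In all cases $k\le C\log^2(en)$. ∎

## S5 The cost of strata and variation (Theorem 3)

**The models.** Use the run-in of Section S4. Let $\eta_1\le c_\Gamma e^{-\Gamma x}$ be the probability that a treated subject completes it without onset. For an integer $N$ chosen below, let $Z_1$ be an independent uniform group label
$$(w,j)\in\{1,\dots,S-1\}\times\{1,\dots,N\}.$$
After the run-in come $V$ cycles of $N$ timepoints. At the $j$th timepoint of each cycle, treated members of group $(w,j)$ are in stratum $w$. Everyone else is in stratum $S$, whose hazard is $p=1/(2VN)$.

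Call a combination of a group and a cycle a *cell*. There are $G=(S-1)NV$ cells. Each cell has a bit $y\in\{0,1\}$ and a hazard $pu$, where $1\le u\le2\Gamma/(1+\Gamma)$. Since $p\le1/2$, the odds ratios are at most $\Gamma$.

For a member of a group, let $Y'(t)$ equal the cell's bit if $t$ is the time of one of the group's cells. At any other $t$, let it equal the number of the group's cells before $t$, modulo two. For every choice of bits, $Y'$ has total variation $V$, and it is nondecreasing if $V=1$. Thus A1–A4 hold.

**The priors.** Put $q=\lceil1/\epsilon\rceil$, and choose distinct admissible values $u_0,\dots,u_q$. There is a nonzero vector $(\sigma_0,\dots,\sigma_q)$ with
$$\sum_l\sigma_lu_l^i=0,\qquad i=1,\dots,q.\tag{S16}$$
Its sum is nonzero, because the Vandermonde matrix is invertible. Normalize it so that $\sum_l|\sigma_l|=1$ and $\kappa:=\sum_l\sigma_l>0$.

Under the prior $\Pi_\pm$, cells are independent. With probability $|\sigma_l|$, a cell has $u=u_l$ and $y=(1\pm\operatorname{sign}\sigma_l)/2$. The two priors give the hazards the same law, while the mean of $y$ differs by $\kappa$.

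**The targets are separated.** During the cycles, $pe^{-x}/2\le\lambda(t)\le pe^{-x}$ and $\lambda'(t)\le2p\eta_1$. The prior means of $\theta$ therefore differ by at least $\kappa e^{-x}/(4N)$. Coupling the priors to have the same hazards shows that the prior means of $\sum_t\varphi(t)\lambda'(t)$ differ by at most $\eta_1/N$. Choose $x_0\ge1$ so that $\eta_1\le\kappa e^{-x}/8$ whenever $x\ge x_0$. For each target, the prior means then differ by at least
$$d=\frac{\kappa e^{-x}}{8N}.$$

Put $v=p/\{(S-1)N\}=1/(2NG)$. Changing one bit changes any target by at most $3ve^{-x}$. Changing one hazard changes $\lambda'$ by at most $v\eta_1$ in total variation, and it leaves $\varphi$ and $\lambda$ unchanged. By the Efron–Stein inequality, each target has prior variance at most
$$G(4ve^{-x})^2=\frac{256\,d^2}{\kappa^2G}.$$
Since $G\ge N$, there is a constant integer $N_0$ such that, for $N\ge N_0$, the target lies within $d/4$ of its mean with probability at least $7/8$ under each prior.

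**The data laws are close.** Reveal the data in time order, showing each subject's outcome at that subject's onset time. Under the two mixtures, the successive conditional laws differ only at cells, and a cell's parameters are independent of everything revealed earlier.

Suppose that $R$ subjects are at risk in a cell. Given the number of onsets, their identities are uniformly distributed. The bit is seen only if this number is positive, and the probability of no onset is the same under both priors. The conditional total variation distance is therefore
$$\sum_{a\ge1}\left|\sum_l\sigma_l\,\mathsf P\{\mathrm{Bin}(R,pu_l)=a\}\right|\le\sum_{i>q}\binom Ri(4p)^i.$$
The inequality uses (S16), $u_l\le2$, and the expansion
$$\mathsf P\{\mathrm{Bin}(R,h)=a\}=\sum_{i\ge a}(-1)^{i-a}\binom Ri\binom iah^i.$$

The count $R$ is at most the number of treated group members who complete the run-in without onset. That number is binomial with $3n$ trials and success probability $\eta_1/\{2(S-1)N\}$. Thus $\mathsf E\binom Ri(4p)^i\le\nu^i/i!$, where
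$$\nu=\frac{3n\eta_1}{NG}\le\frac{6n\eta_1}{N^2SV}.$$
Couple the two mixtures one cell at a time. If $\nu\le1$, their total variation distance is at most $G\nu^{q+1}\le3n\nu^q$.

**Choice of parameters.** Let $b=\min(1,SV/n^{1+\epsilon})$, and consider the two choices
$$(x,N)=\left(x_0,\ \lceil N_0b^{-1/2}\rceil\right)\qquad\text{and}\qquad(x,N)=\left(x_0+\Gamma^{-1}\log(1/b),\ N_0\right).$$
Both give $\nu\le6c_\Gamma n^{-\epsilon}/N_0^2$. After increasing $N_0$, we have $\nu\le1$ and $3n\nu^q\le1/4$.

Given an estimator, test between the priors by comparing it with the midpoint of the two prior means. Under one of the priors, this test errs with probability at least $3/8$. The estimation error is then at least $d/4$ with probability at least $3/8-1/8$. The minimax mean absolute error is consequently at least $d/16$.

The first choice gives $d\ge cb^{1/2}$, and the second gives $d\ge cb^{1/\Gamma}$. Both use $k+VN$ timepoints, which is within the stated horizon. Under the first choice, $\prod_{t\le\tau}(1-p_t)\ge e^{-x_0}/4$, which proves the last assertion. ∎
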